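\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sS}{\mathscr S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\M}{\mathsf M}
\newcommand{\g}{\mathrm g}
\newcommand{\un}{\mathrm u}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title[One isotherm determines a multi-species spin glass]{One isotherm determines a multi-species Ising spin glass up to equitable quotients}
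\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider mean-field spin glasses with $\pm1$ spins, finitely many species, and a covariance function that need not be convex. We show that the limit free energy at a single temperature, in all sufficiently large uniform or centered Gaussian fields, determines the model up to merging species along an equitable partition. Conversely, such a merging preserves the limit free energy at every temperature, in zero or centered Gaussian field. In particular, only balanced models share an isotherm with a one-species model.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much of a multi-species spin glass can be read off from its limit free energy. We first fix the setting. A \textbf{model} is a triple $\M=(\sS,\lambda,\xi)$, where $\sS$ is a finite set of species, $\lambda\in(0,1]^\sS$ is a probability vector, and
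\begin{equation}\label{e.xi}
\xi(a)=\sum_{k\ge1}\ \sum_{s_1,\dots,s_k\in\sS}c_{s_1,\dots,s_k}\,a_{s_1}\cdots a_{s_k}\qquad(a\in\R^\sS).
\end{equation}
The coefficients are symmetric and nonnegative, the series converges everywhere, and $\xi$ depends on each of its variables. No convexity is required. We split $\{1,\dots,N\}$ into sets $(I_{N,s})_{s\in\sS}$ whose proportions $\lambda_N$ tend to $\lambda$, and let $H_N$ be the centered Gaussian field on $\{-1,1\}^N$ with
\[
\E\big[H_N(\sigma)H_N(\sigma')\big]=N\xi\Big(\Big(\frac1N\sum_{i\in I_{N,s}}\sigma_i\sigma_i'\Big)_{s\in\sS}\Big).
\]
We apply an external field that does not distinguish the species, and which is either Gaussian or uniform. With $(g_i)$ independent standard Gaussians and $t,h\ge0$, we set
\begin{align*}
F^\g(t,h)&=-\lim_{N\to\infty}\frac1N\E\log\sum_\sigma2^{-N}\exp\Big(\sqrt{2t}H_N(\sigma)-Nt\xi(\lambda_N)+\sqrt{2h}\sum_ig_i\sigma_i-Nh\Big),\\
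F^\un(t,h)&=-\lim_{N\to\infty}\frac1N\E\log\sum_\sigma2^{-N}\exp\Big(\sqrt{2t}H_N(\sigma)-Nt\xi(\lambda_N)+h\sum_i\sigma_i\Big).
\end{align*}
The first limit exists by the work of Chen, Issa and Mourrat \cite{CIM}, and the second by that of Boursier and Mourrat \cite{BM}. For fixed $t>0$, we call these functions of $h$ \textbf{isotherms}.

Let $\cQ_p$ be the set of right-continuous nondecreasing paths $[0,1)\to\R_+$ that belong to $L^p$. By \cite[Theorem~1.1]{CIM}, the free energy enriched by a cascade field with parameter $q\in\cQ_2^\sS$ converges to
\begin{equation}\label{e.hopf}
f(t,q)=\sup_{p\in\cQ_\infty^\sS}\ \inf_{q'\in\cQ_\infty^\sS}\Big\{\sum_s\lambda_s\psi_\circ(q'_s)+\langle q-q',p\rangle_{L^2}+t\int_0^1\xi(p)\Big\}
\end{equation}
(see also \cite[Theorem~1.2]{BM}, which allows a single species). Here $\psi_\circ$ is the cascade transform of a centered Ising spin, which is convex \cite{CIM,Ho}. On constant paths it is given by $\psi_\circ(h)=h-\E\log\cosh(\sqrt{2h}Z)$, where $Z$ denotes a standard Gaussian throughout. For a scalar path $q$, we write $q\one$ for the family that assigns $q$ to every species. In this notation, $F^\g(t,h)=f(t,h\one)$.

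Distinct models can have the same free energy. Indeed, \cite[Section~9]{CIM} shows that \emph{balanced} models, such as the bipartite model with two species of equal size, behave like one-species models. Our aim is to find all coincidences of this kind. For $x\in\R^\sS$, we write $\lambda x=(\lambda_sx_s)_{s\in\sS}$ and
\[
G(x)=\nabla\xi(\lambda x).
\]
Given a partition $\cP$ of $\sS$ and $x\in\R^\cP$, we denote by $x^\uparrow\in\R^\sS$ the vector equal to $x_B$ on each block $B$.

\begin{definition}\label{d.equitable}
A partition $\cP$ of $\sS$ is \textbf{equitable} if $G(x^\uparrow)$ is constant on each block, for every $x\in\R^\cP$. The corresponding \textbf{quotient} is the model $(\cP,\bar\lambda,\bar\xi)$ defined by
\[
\bar\lambda_B=\sum_{s\in B}\lambda_s\qquad\text{and}\qquad\bar\xi(\bar\lambda x)=\xi(\lambda x^\uparrow).
\]
The \textbf{reduced model} of $\M$ is its quotient by the coarsest equitable partition, which exists by Lemma~\ref{l.reduced}. Two models are \textbf{isomorphic} if they differ by a relabeling of the species.
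\end{definition}

\begin{theorem}\label{t.main}
Let $\M$ and $\widetilde\M$ be two models, possibly with different numbers of species, and let $t_0>0$. The following statements are equivalent.
\begin{enumerate}
\item The function $h\mapsto F^\g(t_0,h)-\widetilde F^\g(t_0,h)$ is constant for $h$ sufficiently large.
\item The function $h\mapsto F^\un(t_0,h)-\widetilde F^\un(t_0,h)$ is constant for $h$ sufficiently large.
\item The reduced models of $\M$ and $\widetilde\M$ are isomorphic.
\item For every $t\ge0$ and $q\in\cQ_2$, we have $f(t,q\one)=\widetilde f(t,q\one)$.
\end{enumerate}
When they hold, the constants in (1) and (2) are zero.
\end{theorem}

Statement (2) says that the two magnetization curves $-\partial_hF^\un$ agree in large fields. Thus this one curve, at one temperature, determines the number of species of the reduced model, their proportions, and each of the possibly infinitely many coefficients of its covariance function. The system is replica symmetric in this range of fields. Yet by (4), the curve also fixes the zero-field free energy at arbitrarily low temperature.

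\begin{remark}[Balanced models]
Section~\ref{s.examples} gives a converse to the one-species reduction of \cite{CIM}: a model that shares an isotherm with a one-species model must be balanced. We also show there that the bipartite model with unequal species shares no isotherm with any convex model. For two-body models built on graphs, the equivalence in Theorem~\ref{t.main} is fractional isomorphism.
\end{remark}

Theorem~\ref{t.main} has three limitations. It uses a varying field, and we do not know whether $t\mapsto f(t,0)$ alone determines the reduced model. Statement (4) concerns centered spins; for a nonzero uniform field, we only prove that the free energies agree when the field is large. Finally, we prove uniqueness but no stability estimate.

The proof consists of three steps.

(1) In a large field, the free energy equals $\cR(\phi_h)$ up to a term that does not depend on the model. The function $\phi_h$ describes a single spin in the field, and the holomorphic functional $\cR$ describes the model.

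(2) If $\cR(\phi)$ is known for sufficiently many functions $\phi$, then the reduced model can be recovered by perturbing $\phi$.

(3) The difficulty is that an isotherm only provides $\cR$ along the curve $h\mapsto\phi_h$. We show that a holomorphic relation along this curve extends to an infinite-dimensional space of functions. For Gaussian fields, we continue $\phi_h$ to negative $h$, where a Stokes phenomenon produces the functions $e^{4n^2\tau}$, and we show that the relation can be differentiated in each of these directions. For uniform fields, the same functions arise as the coefficients of a divergent expansion in $e^{-2h}$, and we study its terms of high order.

\medskip
\noindent\textbf{Related works.}
For convex $\xi$, the limit free energy is given by the Parisi formula \cite{Guerra,Talagrand,BCMT,Panchenko}. Without convexity, a one-sided bound was found in \cite{Mourrat}, and the limit was related to critical points in \cite{CM,Chen}. It has since been identified for centered Ising spins \cite{CIM}, with external fields \cite{BM}, for spherical spins \cite{CMsph}, and for vector spins \cite{CHI}.

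The closest results give sufficient conditions for a reduction to one species. Bates and Sohn \cite{BS} proved one inequality for balanced models, and Issa \cite{Issa} studied permutation-invariant models. Equality for balanced models is shown in \cite{CIM}, and in \cite{CMsph} for spherical spins. The implication from (3) to (4) extends the result of \cite{CIM} from one block to any equitable partition. We know of no earlier necessary condition, and the implications from (1) and (2) to (3) are our main contribution.

Several of our tools come from other areas. Equitable partitions are classical in graph theory \cite{RSU}. Step (2) is close in spirit to the theorem of Golubitsky, Stewart and T\"or\"ok \cite{GST}, according to which a synchrony pattern of a network equilibrium that survives all small admissible perturbations comes from such a partition. The function $\psi_\circ'$ is an integral of the kind studied by Mordell \cite{Mordell}, and Section~\ref{s.stokes} is an elementary instance of \'Ecalle's alien calculus \cite{Ecalle,MS}. Section~\ref{s.uniform} adapts the coefficient asymptotics of Bender \cite{Bender} and Borinsky \cite{Borinsky} to series that diverge faster than factorially. Complex singularities were used by Fefferman \cite{Fefferman} to recover a feed-forward neural network from its output.

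\medskip
\noindent\textbf{Organization of the paper.}
Sections~\ref{s.stokes} and~\ref{s.uniform} carry out step (3), for Gaussian and uniform fields respectively; they involve only a single spin. Step (1) is the subject of Section~\ref{s.rs}. In Section~\ref{s.quotient}, we show that quotients preserve the enriched free energy. Section~\ref{s.proof} contains step (2) and the proof of Theorem~\ref{t.main}, and Section~\ref{s.examples} gives applications.

\section{A Stokes phenomenon for $\psi_\circ$}\label{s.stokes}

In this section, we study the holomorphic relations satisfied by the translates of $\psi_\circ$. Let $\mathsf D\subset(0,\infty)$ be finite. Let $\eps\le\min(1,\frac14\min\mathsf D)$ be so small that the open discs of radius $\eps$ centered at the points of $\mathsf D$ are disjoint. We denote by $\cB$ the Banach space of bounded holomorphic functions on the union of these discs, and by $\cB_\rho$ its open ball of radius $\rho$.

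A function $\Lambda:\cB_\rho\to\mathbb C$ is called \textbf{regular} if it is holomorphic and bounded on every smaller ball. By the Cauchy estimates, its derivatives of each order are then bounded on every smaller ball. In particular, the directional derivative $\partial_v\Lambda$ is regular for every $v\in\cB$. We set
\[
e_n(\tau)=e^{4n^2\tau}-1\quad(n\ge1),\qquad E=\operatorname{span}\{e_n:n\ge1\}\subset\cB.
\]
For $\tau\ge0$, we also set
\begin{equation}\label{e.phig}
\omega(\tau)=\E\cosh^{-2}(\sqrt{2\tau}Z),\qquad
\phi^\g_h(\tau)=\int_0^\tau\omega(h+u)\dd u=\tau+\psi_\circ(h)-\psi_\circ(h+\tau).
\end{equation}
Lemma~\ref{l.stokes} below shows that $\phi_h^\g$ defines an element of $\cB$ for large $h$, and that it tends to $0$ as $h\to\infty$.

\begin{proposition}[Relations along the Gaussian curve]\label{p.gauss}
Let $\Lambda$ be regular on $\cB_\rho$. If $\Lambda(\phi^\g_h)=0$ for all sufficiently large real $h$, then $\Lambda$ vanishes on $E\cap\cB_\rho$.
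\end{proposition}

We first continue $\omega$ to a sector of opening larger than $2\pi$ on the Riemann surface of the logarithm.

\begin{lemma}\label{l.stokes}
The function $\omega$ extends holomorphically to $|\arg\tau|<7\pi/6$, and $|\omega(\tau)|\le C|\tau|^{-1/2}$ for $|\arg\tau|\le13\pi/12$. Its determinations $\omega_+$ and $\omega_-$ near the arguments $\pi$ and $-\pi$ satisfy
\begin{equation}\label{e.stokes}
\omega_+(\tau)+\omega_-(\tau)=8\sum_{n\ge1}(-1)^{n-1}n\,e^{4n^2\tau}\qquad\text{for }|\arg(-\tau)|<\pi/6.
\end{equation}
\end{lemma}

\begin{proof}
The Fourier transform of $\cosh^{-2}$ is $k\mapsto\pi k/\sinh(\pi k/2)$. Hence, for $\tau>0$,
\[
\omega(\tau)=4\int_0^\infty K_\tau(\kappa)\dd\kappa,\qquad\text{where }K_\tau(\kappa)=\frac{\kappa\,e^{-4\tau\kappa^2}}{\sinh\pi\kappa}.
\]
The function $\kappa/\sinh\pi\kappa$ is bounded on $|\arg\kappa|\le\pi/3$. For $\theta\in\{-\pi/3,0,\pi/3\}$, the integral of $4K_\tau$ along the ray $e^{-i\theta}\R_+$ is therefore holomorphic in the half-plane $|\arg\tau-2\theta|<\pi/2$. It is bounded there by $C(\operatorname{Re}(\tau e^{-2i\theta}))^{-1/2}$. By Cauchy's theorem, the functions for consecutive values of $\theta$ agree on their common domain. This gives the extension and the bound.

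Now let $\tau<0$. Since $K_\tau$ is even,
\[
\omega_+(\tau)+\omega_-(\tau)=4\int_0^{e^{-i\pi/3}\infty}K_\tau-4\int_0^{e^{-2i\pi/3}\infty}K_\tau .
\]
This is the clockwise integral around the sector $-2\pi/3\le\arg\kappa\le-\pi/3$, in which $|e^{-4\tau\kappa^2}|\le e^{-2|\tau||\kappa|^2}$. We close the contour along the arcs $|\kappa|=n+\frac12$, where $|\sinh\pi\kappa|$ is bounded below. The poles are the points $-in$ with $n\ge1$, and the residues are $-in(-1)^n\pi^{-1}e^{4n^2\tau}$. This proves \eqref{e.stokes} for $\tau<0$, and the general case follows by analytic continuation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.gauss}]
We write $\phi_h=\phi_h^\g$. By Lemma~\ref{l.stokes}, if $h_0$ is large, then $h\mapsto\phi_h$ is a holomorphic map from
\[
\Sigma=\{|h|>h_0,\ |\arg h|<25\pi/24\}
\]
to $\cB_{\rho/2}$, and $\|\phi_h\|\le C|h|^{-1/2}$. Let $\cI$ be the set of regular functions $\Lambda$ on $\cB_\rho$ such that $\Lambda(\phi_h)=0$ for every $h\in\Sigma$. By the identity theorem, the function in the statement belongs to $\cI$.

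We work on the half-line $h=-a+2ih_0$, with $a\to+\infty$, and set $w=e^{4h}$. For large $a$, two points of $\Sigma$ lie above $h$. We keep the notation $\phi_h$ for the value at the point with argument close to $\pi$, and write $\phi_h^-$ for the other value. Integrating \eqref{e.stokes}, we obtain the convergent expansion in $\cB$
\begin{equation}\label{e.stokes2}
\phi_h^-=-\phi_h+\sum_{n\ge1}b_nw^{n^2}e_n,\qquad b_n=\frac{2(-1)^{n-1}}n.
\end{equation}

\smallskip
\noindent\emph{Step 1: a vanishing criterion.}
Suppose that $\Lambda$ is regular and that $\Lambda(-\phi_h)=O(|w|)$ on this half-line. We claim that $\Lambda(-\,\cdot)\in\cI$. The function $U(h)=\Lambda(-\phi_h)$ is bounded and holomorphic near the closed half-plane $\operatorname{Im}h\ge2h_0$. Unless it vanishes identically, such a function satisfies
\[
\int_\R\frac{\log|U(-a+2ih_0)|}{1+a^2}\dd a>-\infty;
\]
see \cite[Chapter~III]{Koosis}. Here $\log|U|\le C-4a$ for large $a$, so the integral diverges. Hence $U=0$ on the half-plane, and therefore on $\Sigma$.

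\smallskip
\noindent\emph{Step 2: symmetry.}
If $\Lambda\in\cI$, then \eqref{e.stokes2} gives $\Lambda(-\phi_h)=\Lambda(\phi_h^-)+O(|w|)=O(|w|)$. By Step~1, the set $\cI$ is therefore stable under $\Lambda\mapsto\Lambda(-\,\cdot)$.

\smallskip
\noindent\emph{Step 3: differentiation.}
We show by induction on $k\ge1$ that $\cI$ is stable under $\partial_{e_k}$. Assume that it is stable under $\partial_{e_n}$ for every $n<k$, and let $\Lambda\in\cI$. All the iterated derivatives of $\Lambda$ in the directions $e_1,\dots,e_{k-1}$ belong to $\cI$, so they vanish at $-\phi_h$ by Step~2. Setting $v=\sum_{n<k}b_nw^{n^2}e_n$, we deduce from Taylor's formula that $\Lambda(-\phi_h+v)=0$ for large $a$. We now expand around this point, using \eqref{e.stokes2}:
\begin{align*}
0=\Lambda(\phi_h^-)&=\Lambda\big(-\phi_h+v+b_kw^{k^2}e_k+O(|w|^{k^2+1})\big)\\
&=b_kw^{k^2}\,\partial_{e_k}\Lambda(-\phi_h+v)+O(|w|^{k^2+1}).
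\end{align*}
Since $b_k\neq0$ and $\|v\|=O(|w|)$, it follows that $\partial_{e_k}\Lambda(-\phi_h)=O(|w|)$. Steps 1 and 2 then give $\partial_{e_k}\Lambda\in\cI$.

\smallskip
Letting $h\to+\infty$, we conclude that every iterated derivative of $\Lambda$ in the directions $(e_n)$ vanishes at $0$. Hence $\Lambda=0$ on $E\cap\cB_\rho$.
\end{proof}

\section{Large-order analysis in a uniform field}\label{s.uniform}

We now prove the counterpart of Proposition~\ref{p.gauss} for
\[
\phi^\un_h(\tau)=\E\log\cosh(h+\sqrt{2\tau}Z)-\log\cosh h=\E\log\big(1+ze^{-2\sqrt{2\tau}Z}\big)-\log(1+z),
\]
where $z=e^{-2h}$. Writing the expectation as an integral against the heat kernel extends $\phi^\un_h$ holomorphically to $\operatorname{Re}\tau>0$. For $w\ge0$, the Taylor polynomial of degree $N$ of $\log(1+w)$ has an error at most $w^{N+1}$. Hence, for every $N$, as $h\to+\infty$,
\begin{equation}\label{e.virial}
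\phi^\un_h=\gamma_N(z)+O(z^{N+1})\quad\text{in }\cB,\qquad\text{where }\gamma_N(z)=\sum_{n=1}^N\frac{(-1)^{n-1}}nz^ne_n.
\end{equation}
We denote by $\gamma$ the corresponding formal power series, which diverges. For a regular $\Lambda$, the composition $\Lambda(\gamma)$ is a well-defined formal series in $z$. We write $[z^n]$ for the extraction of its coefficients.

We call a regular function \textbf{tame} if, for some integer $c$ and every $r$, its Taylor term of degree $r$ at $0$ is a polynomial in the numbers $\phi^{(j)}(d)$ with $d\in\mathsf D$ and $0\le j\le r+c$. Directional derivatives of tame functions are tame.

\begin{proposition}[Relations along the uniform curve]\label{p.unif}
Let $\Lambda$ be tame. If $\Lambda(\phi^\un_h)=0$ for all sufficiently large real $h$, then $\Lambda=0$.
\end{proposition}

Let $d=\max\mathsf D$. We decompose $\cB=\cB^{\rm low}\oplus\cB^{\rm top}$, where $\cB^{\rm top}$ consists of the functions supported on the disc around $d$, and $\cB^{\rm low}$ of those that vanish on it.

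\begin{lemma}\label{l.top}
If $\Lambda$ is tame and $\Lambda(\gamma)=0$, then $(\partial_v\Lambda)(\gamma)=0$ for every $v\in\cB^{\rm top}$.
\end{lemma}

\begin{proof}
We define continuous linear forms $L_j$ on $\cB$ by $(\partial_v\Lambda)(\gamma)=\sum_{j\ge0}L_j(v)z^j$. By tameness, after increasing $c$, the form $L_j$ is a linear combination of derivatives of order at most $j+c$ at the points of $\mathsf D$. Constants below may depend on $\Lambda$.

\smallskip
\noindent\emph{Step 1: Cauchy estimates.}
Let $\bar d=d+\eps\le\frac54d$, so that $\|e_k\|\le2e^{4\bar dk^2}$. For $\delta\in(0,1)$ and $|z|\le\delta e^{-4\bar dN}$, we have $\|\gamma_N(z)\|\le2\delta/(1-\delta)$. We fix $\delta$ so small that $\Lambda$ and its derivative are bounded on the closed ball of this radius. The form $L_j$ can be computed from $\gamma_j$, so the Cauchy estimates give
\begin{equation}\label{e.cauchy}
\|L_j\|\le C\delta^{-j}e^{4\bar dj^2},\qquad\big|[z^n]\Lambda(\gamma_N)\big|\le C\delta^{-n}e^{4\bar dNn}.
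\end{equation}
To evaluate $L_j(e_k)$, we may replace $e_k$ on each disc by its Taylor polynomial of degree $j+c$. This yields
\begin{equation}\label{e.Lj}
|L_j(e_k)|\le C\delta^{-j}e^{4\bar dj^2}(4k^2)^{j+c}e^{4dk^2}.
\end{equation}
Now take $N=\lfloor n/2\rfloor$. Terms that are at least quadratic in $\gamma-\gamma_N$ have order $2N+2>n$ or more in $z$. Therefore $[z^n]\Lambda(\gamma)=0$ reads
\begin{equation}\label{e.order}
[z^n]\Lambda(\gamma_N)+\sum_{j=0}^{n-N-1}\frac{(-1)^{n-j-1}}{n-j}L_j(e_{n-j})=0.
\end{equation}

\smallskip
\noindent\emph{Step 2: a dominant term.}
Suppose that the conclusion fails, and let $j_0$ be the smallest index such that $L_{j_0}$ is nonzero on $\cB^{\rm top}$. The other discs lie in $\operatorname{Re}\tau\le d-\eps$. Hence, as $k\to\infty$,
\[
L_j(e_k)=O\big(e^{4(d-\eps)k^2}\big)\quad(j<j_0),\qquad L_{j_0}(e_k)=P(k^2)e^{4dk^2}+O\big(e^{4(d-\eps)k^2}\big),
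\]
where $P$ is a nonzero polynomial. For large $n$, the term $j_0$ in \eqref{e.order} thus has modulus at least a positive constant times $A_n=n^{-1}e^{4d(n-j_0)^2}$.

All the other terms add up to $o(A_n)$. This is clear for $j<j_0$. By \eqref{e.cauchy}, the first term in \eqref{e.order} is at most $C\delta^{-n}e^{2\bar dn^2}=o(A_n)$. For $j=j_0+i$ with $i\ge1$ and $j\le n/2$, the bound \eqref{e.Lj} gives
\begin{align*}
\log\frac{|L_j(e_{n-j})|}{A_n}&\le4\bar dj^2-4di(2n-j-j_0)+Ci\log n\\
&\le i\big((2\bar d-6d)n+C'\log n\big)\le-3din
\end{align*}
for large $n$, uniformly in $i$. The sum of $e^{-3din}$ over $i\ge1$ tends to zero. This contradicts \eqref{e.order}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.unif}]
By \eqref{e.virial}, the assumption implies that $\Lambda(\gamma)=0$. We show by induction on $|\mathsf D|$ that this forces a tame $\Lambda$ to vanish. If $\mathsf D$ is empty, then $\Lambda$ is a constant and the claim holds.

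Otherwise, let $\Lambda_1$ be any iterated derivative of $\Lambda$ in directions from $\cB^{\rm top}$, possibly of order zero. By Lemma~\ref{l.top}, the function $\Lambda_1$ and all its iterated derivatives in such directions vanish at $\gamma$. We write $\gamma=\gamma^{\rm low}+\gamma^{\rm top}$. Taylor's formula, which converges coefficient by coefficient in $z$, gives
\[
\Lambda_1(\gamma^{\rm low})=\sum_{r\ge0}\frac{(-1)^r}{r!}\Lambda_1^{(r)}(\gamma)[\gamma^{\rm top},\dots,\gamma^{\rm top}]=0.
\]
The restriction of $\Lambda_1$ to $\cB^{\rm low}$ is tame, so it vanishes by the induction hypothesis for $\mathsf D\setminus\{d\}$. Since $\Lambda_1$ was arbitrary, all the Taylor terms of $\Lambda$ at $0$ vanish.
\end{proof}

\section{Replica symmetry in large fields}\label{s.rs}

We now express both isotherms through a single functional. We fix a model and $t>0$, and set $d_s=tG_s(\one)$. These numbers are positive, since $\xi$ depends on each variable. We take any finite set $\mathsf D\subset(0,\infty)$ that contains them. For $\phi\in\cB$, consider the equations
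\begin{equation}\label{e.rs}
\tau=tG(x),\qquad x_s=1-\phi'(\tau_s)\quad(s\in\sS).
\end{equation}
By the implicit function theorem, if $\rho$ is small and $\phi\in\cB_\rho$, then they have a unique solution $(x(\phi),\tau(\phi))$ with $x$ in a fixed small neighborhood of $\one$. This solution is holomorphic in $\phi$, and it is real if $\phi$ is real on the real axis. We define
\begin{equation}\label{e.R}
\cR(\phi)=t\xi(\lambda x)+\sum_s\lambda_s\big(\tau_s(1-x_s)-\phi(\tau_s)\big),\qquad\text{with }(x,\tau)=(x(\phi),\tau(\phi)).
\end{equation}

\begin{lemma}\label{l.R}
For $\rho$ small, the functional $\cR$ is tame on $\cB_\rho$, and
\begin{equation}\label{e.dR}
\partial_v\cR(\phi)=-\sum_s\lambda_sv(\tau_s(\phi)).
\end{equation}
\end{lemma}

\begin{proof}
Regularity is clear for small $\rho$. The equations \eqref{e.rs} say that the right side of \eqref{e.R} is stationary in $(x,\tau)$, which gives \eqref{e.dR}. Next, we expand $\phi(\tau_s)$ and $\phi'(\tau_s)$ around $d_s$. Since $\tau_s(\phi)-d_s$ vanishes at $\phi=0$, each appearance of $\phi^{(j)}(d_s)$ in these expansions has total degree at least $j$ in $\phi$. By induction on $r$ in \eqref{e.rs}, the terms of degree $r$ of $x$ and $\tau$ are polynomials in derivatives of order at most $r$. The same then holds for $\cR$.
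\end{proof}

\begin{proposition}\label{p.rs}
For all sufficiently large $h$, we have
\[
F^\g(t,h)=\psi_\circ(h)+\cR(\phi^\g_h)\qquad\text{and}\qquad F^\un(t,h)=-\log\cosh h+\cR(\phi^\un_h).
\]
\end{proposition}

\begin{proof}
We treat both cases at once, letting $(h_\g,h_\un)$ be $(h,0)$ or $(0,h)$, and writing $\phi_h$ for $\phi_h^\g$ or $\phi_h^\un$ accordingly. Let $\psi$ be the cascade transform of a single spin in the deterministic field $h_\un$. On constant paths, $\psi(\tau)=\tau-\E\log\cosh(h_\un+\sqrt{2\tau}Z)$.

\smallskip
\noindent\emph{Step 1: critical points.}
The enriched free energy converges, by \cite[Theorem~1.1]{CIM} and \cite[(1.14)]{BM}. Under this condition, \cite[Theorem~1.2]{Chen} states that its limit is a critical value of the Hamilton--Jacobi functional; for centered spins, see also \cite[Proposition~8.1]{CIM}. Explicitly, there are paths $(q_s,x_s)_{s\in\sS}$ such that
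\begin{equation}\label{e.crit}
q_s=h_\g+tG_s(x),\qquad x_s=\partial_q\psi(q_s),
\end{equation}
and such that the free energy under consideration equals
\begin{equation}\label{e.value}
\sum_s\lambda_s\big(\psi(q_s)+\langle h_\g-q_s,x_s\rangle_{L^2}\big)+t\int_0^1\xi(\lambda x).
\end{equation}
The paths $x_s$ take values in $[0,1]$, so $q_s$ takes values in $[h_\g,h_\g+d_s]$.

\smallskip
\noindent\emph{Step 2: a bound for one spin.}
Fix $s$. Let $T=h_\g+d_s$, and let $m(\tau)$ be the Lebesgue measure of $\{q_s\le\tau\}$. Let $\Phi$ solve the Parisi equation
\[
\partial_\tau\Phi+\partial_y^2\Phi+m(\tau)(\partial_y\Phi)^2=0,\qquad\Phi(T,y)=\log\cosh y,
\]
and let $\mathrm dX_\tau=2m(\tau)\partial_y\Phi(\tau,X_\tau)\dd\tau+\sqrt2\dd W_\tau$, with $X_0=h_\un$ and $W$ a Brownian motion. We set $M_\tau=\partial_y\Phi(\tau,X_\tau)$, $C_\tau=\partial_y^2\Phi(\tau,X_\tau)$ and $\Gamma(\tau)=\E M_\tau^2$.

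We use the following standard facts \cite{AC,JT}. We have $|\partial_y\Phi|\le1$ and $\partial_y^2\Phi\ge0$. Moreover, $\mathrm dM=\sqrt2\,C\dd W$, and the drift of $C$ is $-2mC^2$. Finally,
\begin{equation}\label{e.Gamma}
\partial_q\psi(q_s)(r)=\Gamma(q_s(r)).
\end{equation}
For step paths, \eqref{e.Gamma} is \cite[Proposition~2.5]{CIM}, whose proof does not depend on the starting point of $X$. The general case follows by continuity.

The process $C+M^2$ has drift $2(1-m)C^2\ge0$ and terminal value $1$. Hence $0\le C\le1-M^2$, and $0\le\Gamma'=2\E C^2\le2(1-\Gamma)$. Since $M$ is a martingale with $M_T=\tanh X_T$,
\[
1-\Gamma(h_\g)\le2\E\big[1-|M_{h_\g}|\big]\le2\E\big[1-\operatorname{sgn}(X_{h_\g})\tanh X_T\big].
\]
As $m=0$ on $[0,h_\g)$, the variable $X_{h_\g}$ has the law of $h_\un+\sqrt{2h_\g}Z$, so its absolute value tends to infinity in probability as $h\to\infty$. On the other hand, $|X_T-X_{h_\g}|\le2d_s+\sqrt2|W_T-W_{h_\g}|$. There is thus $\eta(h)\to0$, independent of the critical point and of $s$, such that
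\begin{equation}\label{e.small}
1-\Gamma\le\eta(h)\quad\text{and}\quad0\le\Gamma'\le2\eta(h)\qquad\text{on }[h_\g,T].
\end{equation}

\smallskip
\noindent\emph{Step 3: conclusion.}
Let $L$ be the Lipschitz constant of $tG$ on $[0,1]^\sS$. By \eqref{e.crit}, \eqref{e.Gamma} and \eqref{e.small},
\[
|q(r)-q(0)|\le L|x(r)-x(0)|\le2L\eta(h)|q(r)-q(0)|.
\]
For large $h$, the paths are therefore constant, say $q_s=h_\g+\tau_s$. Since $\psi(h_\g+\tau)=\psi(h_\g)+\tau-\phi_h(\tau)$, the relations \eqref{e.crit} become \eqref{e.rs} with $\phi=\phi_h$. By \eqref{e.small}, the vector $x$ is close to $\one$, so it equals $x(\phi_h)$. The value \eqref{e.value} is then $\psi(h_\g)+\cR(\phi_h)$.
\end{proof}

\section{Reduction to quotient models}\label{s.quotient}

This section shows that quotients preserve the free energy. We begin with their elementary properties. If $\cP$ is equitable and $\bar G(x)=\nabla\bar\xi(\bar\lambda x)$, then the chain rule gives
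\begin{equation}\label{e.Gbar}
\bar G_B(x)=\sum_{s\in B}\frac{\lambda_s}{\bar\lambda_B}G_s(x^\uparrow),\qquad\text{and thus}\qquad G(x^\uparrow)=\bar G(x)^\uparrow.
\end{equation}

\begin{lemma}\label{l.reduced}
Every model has a coarsest equitable partition. A model and its quotients have isomorphic reduced models.
\end{lemma}

\begin{proof}
A partition $\cP$ is equitable precisely when the subspace $V_\cP=\{x^\uparrow:x\in\R^\cP\}$ is invariant under $G$. The partition into singletons has this property. The intersection of all the invariant subspaces $V_\cP$ is invariant, and it is again of the form $V_{\cP_*}$. Then $\cP_*$ is the coarsest equitable partition. By \eqref{e.Gbar}, the equitable partitions of the quotient by $\cP$ correspond to the equitable partitions of $\sS$ that are coarser than $\cP$. Successive quotients compose, so the second claim follows.
\end{proof}

The next lemma replaces the arithmetic-geometric mean inequality used for balanced models in \cite[Lemma~9.2]{CIM}.

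\begin{lemma}\label{l.coupling}
Let $\cP$ be equitable and $x\in\R_+^\sS$. For $B\in\cP$, let $X_B$ be the quantile function of the law $\bar\lambda_B^{-1}\sum_{s\in B}\lambda_s\delta_{x_s}$, evaluated at a uniform random variable that is the same for all blocks. Then
\[
\xi(\lambda x)\le\E\,\bar\xi(\bar\lambda X).
\]
\end{lemma}

\begin{proof}
Fix blocks $B_1,\dots,B_k$, and give the weight $c_{s_1,\dots,s_k}\lambda_{s_1}\cdots\lambda_{s_k}$ to each element of $B_1\times\dots\times B_k$. Let $A$ be the total weight, which we may assume positive. Comparing coefficients in Definition~\ref{d.equitable}, we see that
\[
\sum_{s_2\in B_2,\dots,s_k\in B_k}c_{s,s_2,\dots,s_k}\lambda_{s_2}\cdots\lambda_{s_k}
\]
does not depend on $s\in B_1$. By symmetry, if $(S_1,\dots,S_k)$ is sampled according to the normalized weights, then each $x_{S_j}$ has the law of $X_{B_j}$. For all $u_1,\dots,u_k\ge0$, we therefore have
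\[
\mathbb P(x_{S_j}>u_j\text{ for all }j)\le\min_j\mathbb P(X_{B_j}>u_j)=\mathbb P(X_{B_j}>u_j\text{ for all }j).
\]
Integrating in $u$ gives $A\,\E\prod_jx_{S_j}\le A\,\E\prod_jX_{B_j}$. It remains to sum over $k$ and over the blocks.
\end{proof}

\begin{proposition}\label{p.quotient}
Let $\cP$ be equitable, and let $\bar f$ be the limit enriched free energy of the quotient. For every $t\ge0$ and $q\in\cQ_2^\cP$, we have $f(t,q^\uparrow)=\bar f(t,q)$.
\end{proposition}

\begin{proof}
Both sides are Lipschitz in $q$, so we may assume that $q$ is bounded.

The lower bound is obtained as in \cite[Proposition~9.3]{CIM}. In \eqref{e.hopf}, we choose $p=\lambda x^\uparrow$ with $x\in\cQ_\infty^\cP$. Given $q'\in\cQ_\infty^\sS$, let $\bar q'_B=\bar\lambda_B^{-1}\sum_{s\in B}\lambda_sq'_s$. By the convexity of $\psi_\circ$, the expression in braces in \eqref{e.hopf} is at least
\[
\sum_B\bar\lambda_B\psi_\circ(\bar q'_B)+\langle q-\bar q',\bar\lambda x\rangle_{L^2}+t\int_0^1\bar\xi(\bar\lambda x).
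\]
Taking the infimum over $q'$ and then the supremum over $x$ gives $f(t,q^\uparrow)\ge\bar f(t,q)$.

For the upper bound, we use \cite[Theorem~1.2]{BM} at zero magnetization. It states that for any model, any $q\in\cQ_\infty^\sS$, and any $T\ge\max_s(\|q_s\|_\infty+t\partial_s\xi(\lambda))$, the quantity \eqref{e.hopf} equals
\begin{equation}\label{e.mart}
\inf_{(\alpha_s)}\Big\{\sum_s\lambda_s\,\mathcal C(\alpha_s)+\int_0^1\sup_{x\in[0,1]^\sS}\Big[t\xi(\lambda x)+\sum_s\lambda_s\,\mathcal K_{\alpha_s}(q_s(r),x_s)\Big]\dd r\Big\}.
\end{equation}
Each $\alpha_s$ ranges over the $[-1,1]$-valued martingales on $[0,T]$ that start from $0$, in the filtration of a Brownian motion $W$. With $I$ the convex conjugate of $\log\cosh$, the functionals are
\begin{align*}
\mathcal C(\alpha)&=\E\big[I(\alpha(T))-\sqrt2\,\alpha(T)W_T\big]+\int_0^T\big(1-\E[\alpha(u)^2]\big)\dd u,\\
\mathcal K_\alpha(b,x)&=bx-\int_0^T\big(x-\E[\alpha(u)^2]\big)_+\dd u.
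\end{align*}
Given martingales $(\alpha_B)$ for the quotient, we take $\alpha_s=\alpha_B$ for $s\in B$ in the formula for $f(t,q^\uparrow)$. The first sum in \eqref{e.mart} is then the same for both models. For $x\in[0,1]^\sS$, Lemma~\ref{l.coupling} bounds the expression in square brackets by
\[
\E\Big[t\bar\xi(\bar\lambda X)+\sum_B\bar\lambda_B\,\mathcal K_{\alpha_B}(q_B(r),X_B)\Big],
\]
which is at most the corresponding supremum for the quotient. Hence $f(t,q^\uparrow)\le\bar f(t,q)$.
\end{proof}

\section{Proof of the main result}\label{s.proof}

It remains to recover a model from its functional. We fix $\M$, $\widetilde\M$ and $t>0$, and let $\mathsf D$ consist of the numbers $d_s$ of both models. We choose $\rho$ such that the functionals $\cR$ and $\widetilde\cR$ are both tame on $\cB_\rho$.

\begin{proposition}[Reconstruction]\label{p.reconstruct}
If $\cR-\widetilde\cR$ is constant on $E\cap\cB_\rho$, then $\M$ and $\widetilde\M$ have isomorphic quotients.
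\end{proposition}

\begin{proof}
We will use the following fact twice. If $\tau_1,\dots,\tau_k$ are distinct real numbers, then
\begin{equation}\label{e.indep}
\sum_ia_ie^{4n^2\tau_i}=0\ \text{ for every }n\ge1\qquad\Longrightarrow\qquad a_1=\dots=a_k=0.
\end{equation}
Indeed, the largest $\tau_i$ with $a_i\ne0$ would dominate the sum as $n\to\infty$. Let $E_\R$ be the real span of the functions $e_n$.

\smallskip
\noindent\emph{Step 1: matching the species.}
Let $\phi\in E_\R\cap\cB_\rho$. We have $\partial_{e_n}\cR(\phi)=\partial_{e_n}\widetilde\cR(\phi)$ for every $n$. Since $\lambda$ and $\widetilde\lambda$ are probability vectors, \eqref{e.dR} and \eqref{e.indep} give
\begin{equation}\label{e.measures}
\sum_{s\in\sS}\lambda_s\delta_{\tau_s(\phi)}=\sum_{s\in\widetilde\sS}\widetilde\lambda_s\delta_{\widetilde\tau_s(\phi)}.
\end{equation}
We regard $\tau(\phi)$ and $\widetilde\tau(\phi)$ as a single function on the disjoint union $\sS\sqcup\widetilde\sS$. We choose $\phi_0\in E_\R\cap\cB_\rho$ for which this function takes the largest possible number of values, and let $\cP$ be the partition into its level sets. By \eqref{e.measures}, every block $B\in\cP$ satisfies
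\begin{equation}\label{e.masses}
\lambda(B\cap\sS)=\widetilde\lambda(B\cap\widetilde\sS)>0.
\end{equation}
For $\phi\in E_\R$ close to $\phi_0$, distinct values remain distinct by continuity, and no block can split by maximality. The partition into level sets is thus still $\cP$. We write $\tau_B(\phi)$ for the value on $B$, and $x_B(\phi)=1-\phi'(\tau_B(\phi))$. With $x(\phi)=(x_B(\phi))_{B\in\cP}$, the equations \eqref{e.rs} give
\begin{equation}\label{e.match}
tG_s(x(\phi)^\uparrow)=\tau_B(\phi)=t\widetilde G_{s'}(x(\phi)^\uparrow)\qquad(s\in B\cap\sS,\ s'\in B\cap\widetilde\sS),
\end{equation}
where the lifts are to $\sS$ and to $\widetilde\sS$ respectively.

\smallskip
\noindent\emph{Step 2: moving the overlaps freely.}
By \eqref{e.indep}, the linear forms $v\mapsto v'(\tau_B(\phi_0))$, for $B\in\cP$, are linearly independent on $E_\R$. We can therefore find $v_B\in E_\R$ such that $v_B'(\tau_{B'}(\phi_0))$ equals $1$ if $B'=B$, and $0$ otherwise. Consider the smooth map
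\[
a\mapsto x\Big(\phi_0+\sum_Ba_Bv_B\Big)
\]
from a neighborhood of $0$ in $\R^\cP$ to $\R^\cP$. Denoting by a dot the derivative at $0$ in a direction $\dot a$, we have
\[
\dot x_B=-\dot a_B-\phi_0''(\tau_B(\phi_0))\,\dot\tau_B.
\]
If $\dot x=0$, then $\dot\tau=0$ by \eqref{e.match}, and thus $\dot a=0$. The differential is therefore invertible, and the image of the map contains a nonempty open subset of $\R^\cP$.

\smallskip
\noindent\emph{Step 3: conclusion.}
By \eqref{e.match}, the identity $G_s(x^\uparrow)=\widetilde G_{s'}(x^\uparrow)$ holds on this open set whenever $s\in\sS$ and $s'\in\widetilde\sS$ lie in the same block. By analyticity, it holds for every $x\in\R^\cP$. Every block meets both $\sS$ and $\widetilde\sS$, so the partitions induced by $\cP$ on these two sets are equitable. The two quotients have the same proportions by \eqref{e.masses}. Their covariance functions have the same gradient by \eqref{e.Gbar}, and both vanish at $0$, so they are equal.
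\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
We take $t=t_0$ in the definition of $\cR$ and $\widetilde\cR$. Assume (1) or (2), let $c$ be the constant in that statement, and set $\Lambda=\cR-\widetilde\cR-c$. This function is tame by Lemma~\ref{l.R}. By Proposition~\ref{p.rs}, it vanishes at $\phi_h^\g$, respectively at $\phi_h^\un$, for all large $h$. By Proposition~\ref{p.gauss}, respectively Proposition~\ref{p.unif}, it vanishes on $E\cap\cB_\rho$. Proposition~\ref{p.reconstruct} and Lemma~\ref{l.reduced} then give (3).

Now assume (3). Applying Proposition~\ref{p.quotient} to both models gives (4), and (4) gives (1) with constant zero. Finally, by \eqref{e.Gbar}, the lift of the solution to \eqref{e.rs} for a quotient solves \eqref{e.rs} for the original model. A model and its quotients thus have the same functional $\cR$ near $0$. By Proposition~\ref{p.rs}, statement (2) holds with constant zero.
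\end{proof}

\section{Balanced models and fractional isomorphism}\label{s.examples}

We close with three applications. We say that two models \textbf{share an isotherm} if (1) or (2) of Theorem~\ref{t.main} holds for some $t_0>0$. In \cite[Definition~9.1]{CIM}, a model is called balanced if, with $\xi_\star(r)=\xi(r\lambda)$,
\begin{equation}\label{e.balanced}
\xi(\lambda x)\le\sum_s\lambda_s\xi_\star(x_s)\qquad\text{for every }x\in\R_+^\sS.
\end{equation}

\begin{corollary}[Converse to the balanced reduction]
A model shares an isotherm with some one-species model if and only if it is balanced.
\end{corollary}

\begin{proof}
By Theorem~\ref{t.main}, the first property holds if and only if the partition with a single block is equitable. In that case, Lemma~\ref{l.coupling} gives \eqref{e.balanced}. Conversely, \eqref{e.balanced} is an equality at $x=r\one$. If it holds, then the two sides have the same gradient at this point for every $r>0$, that is, $G_s(r\one)=\xi_\star'(r)$ for every $s$. By analyticity this extends to $r\in\R$, so the single block is equitable.
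\end{proof}

We call a model convex if $\xi$ is convex on $\R_+^\sS$. One might hope to compute the free energy of a non-convex model by finding a convex one, perhaps with many more species, that has the same isotherms. The next result says when this is possible.

\begin{corollary}
A model shares an isotherm with some convex model if and only if its reduced model is convex. This fails for the bipartite model $\xi(a)=a_1a_2$ whenever $\lambda_1\ne\lambda_2$.
\end{corollary}

\begin{proof}
The function $\bar\xi$ is the composition of $\xi$ with a linear map that preserves nonnegativity, so quotients of convex models are convex. The first claim thus follows from Theorem~\ref{t.main}. For the bipartite model, we have $G(\one)=(\lambda_2,\lambda_1)$. If $\lambda_1\neq\lambda_2$, then the model is its own reduced model, and it is not convex.
\end{proof}

Finally, to a graph on $n$ vertices with no isolated vertex, we associate the model whose species are the vertices, with $\lambda_s=1/n$ and $\xi(a)=\sum_{\{s,s'\}\text{ edge}}a_sa_{s'}$. Two graphs with adjacency matrices $A$ and $\widetilde A$ are \emph{fractionally isomorphic} if $AP=P\widetilde A$ for some doubly stochastic matrix $P$.

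\begin{corollary}
The models associated with two such graphs on $n$ vertices share an isotherm if and only if the graphs are fractionally isomorphic.
\end{corollary}

\begin{proof}
Here $G(x)=Ax/n$. A partition is therefore equitable precisely when the number of neighbors that a vertex has in each block depends only on the block of that vertex. The quotient records these numbers and the sizes of the blocks. By \cite{RSU}, two graphs are fractionally isomorphic if and only if they have equitable partitions for which these data agree. We conclude by Lemma~\ref{l.reduced} and Theorem~\ref{t.main}.
\end{proof}

\end{document}
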